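# On the Densities That Arise as the Euclidean Distance between Two Independent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,X_2$ be independent observations from a distribution $F$ on $\mathbf R^k$, and let $g$ be the density associated with

$$G(t)=P\big(\|X_1-X_2\|\le t\big).$$

Frees (1994) and Chaubey and Sen (2013) estimate $g$ and compare it with proposed models. We ask which models are possible. We prove that every density for which $t^{1-\alpha}g(t)$ is non-increasing, where $\alpha\ge1$, occurs exactly in a dimension $k\le C\alpha^2$, and that the order $\alpha^2$ is optimal. In particular, one fixed dimension serves for all non-increasing densities.

We then consider densities that are monotone near zero and either have bounded support or are positive, continuous and eventually non-increasing. Such a density occurs in some finite dimension if and only if $G(2t)\le KG(t)$ for some $K$ and all $t$. This is a converse to the inequality of Alon and Yuster, and examples show that it needs some regularity both at zero and at infinity. The distributions $F$ that we construct are atomless but singular.

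# 1 Introduction and Background

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbf R^k$ with common distribution $F$. The non-negative kernel $h(x,y)=\|x-y\|$ has the kernel distribution function

$$G(t)=P\big(\|X_1-X_2\|\le t\big),\qquad t\ge0. \tag{1.1}$$

Frees (1994) estimated the density $g$ of $G$ by smoothing a $U$-statistic, and Giné and Mason (2007) developed the limit theory of such estimators. Chaubey and Sen (2013) used Poisson weights in order to treat the boundary $t=0$ properly. Their applications raise a prior question: what is the parameter space of this estimation problem?

**Example 1.1: Distances between populations.** Chaubey and Sen (2013, §6.2) report with some surprise that distances between state centroids lack the log-normal shape often assumed for them. One would like to know which standard families can be interpoint distance laws at all.

**Example 1.2: Correlation dimension.** The method of Grassberger and Procaccia (1983) fits a power $t^\alpha$ to $G$. It is not clear whether this model can hold exactly over the whole range of distances, or in what dimension.

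**Example 1.3: Reference densities for spatial randomness.** Suppose $F$ has a log-concave density on $\mathbf R^d$, for instance the uniform density on a square. The density of $X_1-X_2$ is then non-increasing along rays, so $t^{1-d}g(t)$ is non-increasing. One may ask whether every $g$ of this shape comes from some $F$, possibly in a higher dimension.

Call $G$, or $g$, *Euclidean* if (1.1) holds for some finite $k$ and some $F$, and let $k(G)$ be the least such $k$. A Euclidean law satisfies the *doubling condition*

$$G(2t)\le K\,G(t)\quad\text{for all }t>0, \tag{1.2}$$

for some finite $K$. On the line one may take $K=3$. This is the "123 theorem" of Alon and Yuster (1995), who also treat higher dimensions.

The closest earlier work on existence allows the metric space to be chosen freely. Aldous, Blanc and Curien (2024) posed that problem and used trees to realize all finitely supported laws with an atom at zero. They conjectured that every density whose support contains zero is attainable. Thäle and Tuchel (2026) established this for atomless laws. By (1.2), the answer for random vectors must be different. Costin and Lebowitz (2004) study a related existence problem for point processes. For the complementary question of uniqueness, see Boutin and Kemper (2004) and Mémoli and Needham (2018). We know of no earlier general sufficient condition for a density to be Euclidean.

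Our main result (Theorem 3.1) is that a pointwise form of (1.2) suffices. If $A\ge1$, $\alpha\ge1$ and

$$g(s)\le A\,(s/t)^{\alpha-1}g(t)\quad\text{for all }0<t\le s, \tag{1.3}$$

then $k(G)\le CA^6\alpha^2$. No continuity or moment assumption is made. For $A=1$, condition (1.3) defines the class $\mathcal U_\alpha$ of $\alpha$-unimodal laws on $(0,\infty)$ [Olshen and Savage (1970)], and for this class the order $\alpha^2$ is optimal.

Section 2 collects necessary conditions and two lemmas. Section 3 gives the construction, and Section 4 shows that it can be tuned to produce $g$ exactly. Section 5 contains the converses to (1.2). Section 6 returns to the applications, and Section 7 concludes. Throughout, densities are finite-valued on $(0,\infty)$, and $C$ denotes an absolute constant that may change from line to line.

# 2 Necessary Conditions and Two Lemmas

The following facts are known, and we include their short proofs. The second underlies the use of a squared mean divided by a variance as an index of dimension [see Chávez *et al.* (2001)].

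**Theorem 2.1** *Let $D=\|X_1-X_2\|$, with $X_1,X_2$ independent and identically distributed in $\mathbf R^k$. Then (1.2) holds with $K$ depending only on $k$. If $ED^4<\infty$, then*

$$k\,\mathrm{Var}(D^2)\ge(ED^2)^2. \tag{2.1}$$

**Proof:** Tile $\mathbf R^k$ by cubes $R$ of diameter $t$, so that $G(t)\ge\sum_RF(R)^2$. Each cube lies within distance $2t$ of at most $K=K(k)$ cubes. Summing $F(R)F(R')\le\{F(R)^2+F(R')^2\}/2$ over such pairs gives (1.2).

For (2.1), centre $F$ and let $\Sigma$ be its covariance matrix. The three terms of $D^2=\|X_1\|^2+\|X_2\|^2-2\langle X_1,X_2\rangle$ are uncorrelated. Hence $\mathrm{Var}(D^2)\ge4\,\mathrm{tr}\,\Sigma^2\ge4(\mathrm{tr}\,\Sigma)^2/k=(ED^2)^2/k$. □

Let $\xi,\xi'$ be independent and uniform on a cap of angular radius $\pi/6$ of the unit sphere in $\mathbf R^3$. Then

$$\zeta=\langle\xi,\xi'\rangle\in[1/2,1]$$

has a density bounded by an absolute constant $C_0$, because a coordinate of a uniform point on the whole sphere is uniform on $[-1,1]$.

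The first lemma provides random unit vectors that are usually orthogonal and never form an obtuse angle. It uses the block-sparse pattern of Kane and Nelson (2014).

**Lemma 2.1** *For positive integers $m,L$ there is a random unit vector $Z$ in $\mathbf R^{12Lm^2}$ with the following property. If $Z'$ is an independent copy, then $N=\langle Z,Z'\rangle$ is non-negative, $P(N>0)\le1/L$, and on $(0,1]$ the law of $N$ has a density at most*

$$C\,\frac mL\,(1-x)^m. \tag{2.2}$$

**Proof:** Put $Z=(2m)^{-1/2}(Z_1,\dots,Z_{2m})$, with independent $Z_l$. Each $Z_l$ is a copy of $\xi$ placed in one of $2mL$ orthogonal copies of $\mathbf R^3$, chosen uniformly. The expected number of places in which $Z$ and $Z'$ make the same choice is $1/L$. The probability of exactly $\ell$ such places is at most $L^{-\ell}/\ell!$.

Given $\ell\ge1$ such places, $2mN$ is a sum of $\ell$ independent copies of $\zeta$. Its density at $y\in(0,\ell)$ is at most

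$$C_0^\ell\,\frac{(\ell-y)^{\ell-1}}{(\ell-1)!}\le(eC_0)^\ell\Big(1-\frac y\ell\Big)^{\ell-1}\le2(eC_0)^\ell\Big(1-\frac y{2m}\Big)^m.$$

For $\ell\ge2$, the last step uses $\ell-1\ge\ell/2$ and the fact that $(1-y/\ell)^\ell$ increases with $\ell$. For $\ell=1$, it uses $(1-1/(2m))^m\ge1/2$. Summing over $\ell$ gives (2.2). □

The second lemma allows infinitely many orthogonal steps to be placed in a plane without increasing distances.

**Lemma 2.2** *Let $\beta_0,\beta_1,\dots$ be positive, with $\beta_{n+1}\le\beta_n/4$. There are unit vectors $\hat e_n\in\mathbf R^2$ such that*

$$\Big\|\sum_{l=n}^{n'}\mu_l\hat e_l\Big\|^2\le\sum_{l=n}^{n'}\mu_l^2 \tag{2.3}$$

*whenever $0\le\mu_l\le\beta_l$ for all $l$ and $\mu_l=\beta_l$ for $n<l<n'$. Equality holds if $n=0$ and $\mu_0=\beta_0$.*

**Proof:** Take any $\hat e_0$ and write $p_n=\sum_{l\le n}\beta_l\hat e_l$. Choose $\hat e_{n+1}\perp p_n$, with the sign for which $\langle\hat e_{n+1},\hat e_n\rangle\le0$. The case of equality follows from Pythagoras' theorem.

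For $n\ge1$ we have $\langle\hat e_{n+1},\hat e_n\rangle=-\|p_{n-1}\|/\|p_n\|\le-1/2$. If $n'>n$, then also $\sum_{l=n+2}^{n'}\mu_l\le\mu_{n+1}/3$. Thus $\langle\hat e_n,\sum_{l=n+1}^{n'}\mu_l\hat e_l\rangle\le0$, and (2.3) follows for $n\ge1$ by downward induction on $n$.

For $n=0$, the difference between the two sides of (2.3) is affine in $\mu_0$. The inequality holds at $\mu_0=0$ and at $\mu_0=\beta_0$, so it holds in between. □

# 3 A Random Vector with Prescribed Interpoint Distance

**Theorem 3.1** *Let $g$ be a probability density on $(0,\infty)$ satisfying (1.3), with $A,\alpha\ge1$. Then $g$ is the density of $\|X_1-X_2\|$ for some $F$ on $\mathbf R^k$ with*

$$k\le CA^6\alpha^2.$$

*If the support of $g$ has a finite right endpoint $b$, then $F$ can be taken to lie on a sphere of radius $b/\sqrt2$.*

The proof occupies this section and the next. We work with $S=\|X_1-X_2\|^2/2$, whose target density is $q(s)=g(\sqrt{2s})/\sqrt{2s}$. With $a=\lceil\alpha/2\rceil$, condition (1.3) gives

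$$q(s)\le A(s/t)^{a-1}q(t),\qquad 0<t\le s. \tag{3.1}$$

Let $Q$ be the distribution function of $q$, and let $b_0=\sup\{s:q(s)>0\}$. After a change of scale, $b_0$ is $1$ or $\infty$. By (3.1), $q>0$ on $(0,b_0)$.

To motivate the construction, give each observation a random *label* $T$ and consider the vector $\mathbf 1_{(0,T]}\oplus\sqrt T\,Z$. Its first component lies in $L^2(0,\infty)$, on the Wiener spiral of Kolmogorov (1940). If two copies of $Z$ are orthogonal, then $S=\max(T_1,T_2)$. This maximum has distribution function $Q$ when $T$ has distribution function $\sqrt Q$. Orthogonal subspaces play a similar role in Lenz's construction of repeated distances [see Erdős (1960)].

To reach a finite dimension, we reuse coordinates at distant scales, as in Assouad (1983). We do so in such a way that $S=\max(T_1,T_2)$ remains exactly true for most pairs at every scale, and that *every error decreases $S$*. Condition (3.1) leaves room to absorb errors in that direction.

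**Cells and blocks.** Let $c>0$ be a small absolute constant, and put

$$\epsilon=c/A,\qquad L=\lceil\epsilon^{-2}\rceil,\qquad m=\lceil Aa/\epsilon\rceil,\qquad M=m^2.$$

Then $M\ge L$ and $m\ge2a$, and $m$ exceeds any given absolute constant if $c$ is small enough.

The *cells* are the intervals $I_j=(e^{(j-1)/m},e^{j/m}]$ contained in $(0,b_0]$, and $\Delta_j$ is the length of $I_j$. Integrating (3.1) in $t$ gives $sq(s)\le AaQ(s)$. Hence $Q$ grows by a factor of at most $e^\epsilon$ across a cell.

For $i\ge1$, let $b_i$ be the largest cell endpoint with $Q(b_i)\le e^{-\epsilon}Q(b_{i-1})$. Then

$$e^{-2\epsilon}\le Q(b_i)/Q(b_{i-1})\le e^{-\epsilon}. \tag{3.2}$$

The *blocks* are the intervals $B_i=(b_i,b_{i-1}]$. Each is a union of cells, and only $B_1$ can be unbounded. Block indices increase towards zero, whereas cell indices decrease.

**The discretized spiral.** Let $x(\tau)$ be the orthogonal projection of $\mathbf 1_{(0,\tau]}$ onto the functions in $L^2(0,b_0)$ that are constant on cells. For $\tau'\le\tau$, put $r(\tau,\tau')=\tau'-\langle x(\tau),x(\tau')\rangle$. This vanishes when the labels lie in different cells. If both lie in $I_j$, at distances $s'\le s$ from its left endpoint, then

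$$r(\tau,\tau')=s'(1-s/\Delta_j)\in[0,\Delta_j/4].$$

In either case,

$$\|x(\tau)-x(\tau')\|^2=\tau-\tau'-r(\tau,\tau)-r(\tau',\tau')+2r(\tau,\tau'). \tag{3.3}$$

We expand $x(\tau)$ in an orthonormal basis of Helmert type. For each bounded block put $\beta_l=|B_l|^{1/2}$ and $e_l=\mathbf 1_{B_l}/\beta_l$. For each cell $I_j$ that is not the highest in its block, let $H_j$ be the part of the block above $I_j$, and put

$$f_j=\nu_j\Big(\frac{\mathbf 1_{I_j}}{\Delta_j}-\frac{\mathbf 1_{H_j}}{|H_j|}\Big),\qquad \nu_j^{-2}=\frac1{\Delta_j}+\frac1{|H_j|},$$

with $1/\infty=0$. Thus

$$x(\tau)=u(\tau)+v(\tau),\qquad u(\tau)=\sum_lu_l(\tau)e_l,\qquad v(\tau)=\sum_jv_j(\tau)f_j,$$

where $u_l(\tau)=\int_0^\tau e_l$ and $v_j(\tau)=\int_0^\tau f_j$.

From now on $\tau'\le\tau$, with $\tau\in I_J\subset B_i$ and $\tau'\in I_{J'}\subset B_{i'}$. A dot denotes differentiation in $\tau$ within its cell. The coefficient $v_j(\tau)$ vanishes unless $I_j\subset B_i$ and $j\le J$, and

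$$0\le v_j(\tau)\le\sqrt{\Delta_j},\qquad |\dot v_j(\tau)|\le\sqrt{\Delta_j}/\Delta_J. \tag{3.4}$$

**Reusing coordinates.** We have $\beta_l^2\ge b_l/m$ and $\beta_{l+M}^2\le b_le^{-(M-1)/m}$, so $\beta_{l+M}\le\beta_l/4$. Apply Lemma 2.2 to each residue class of bounded blocks modulo $M$, using $M$ mutually orthogonal planes. This defines unit vectors $\hat e_l\in\mathbf R^{2M}$.

For every cell $I_j\subset B_l$, let $\hat f_j$ be the standard basis vector of $\mathbf R^{LM}$ indexed by $(l\bmod L,\ j\bmod M)$. Define

$$\hat u(\tau)=\sum_lu_l(\tau)\hat e_l,\qquad \hat v(\tau)=\sum_jv_j(\tau)\hat f_j.$$

With $\mu_l=u_l(\tau)-u_l(\tau')$, the resulting errors are

$$
\begin{aligned}
d_1(\tau,\tau')&=\tfrac12\big\{\|u(\tau)-u(\tau')\|^2-\|\hat u(\tau)-\hat u(\tau')\|^2\big\}=-\sum_{l<l'}\mu_l\mu_{l'}\langle\hat e_l,\hat e_{l'}\rangle,\\
d_2(\tau,\tau')&=\langle\hat v(\tau),\hat v(\tau')\rangle-\langle v(\tau),v(\tau')\rangle=\sum_{j\ne j'}v_j(\tau)v_{j'}(\tau')\langle\hat f_j,\hat f_{j'}\rangle.
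\end{aligned}
$$

**Lemma 3.1** *Each of $d_1(\tau,\tau')$, $d_2(\tau,\tau')$ and $d_2(\tau,\tau)$ lies in $[0,\Delta_J/20]$, and its derivative in $\tau$ has modulus at most $1/20$. The first two vanish if $0<i'-i<L$.*

**Proof:** The coefficient $\mu_l$ lies in $[0,\beta_l]$, vanishes outside $i\le l\le i'$, and equals $\beta_l$ for $i<l<i'$. So $d_1\ge0$ by Lemma 2.2, while $d_2\ge0$ by (3.4). If $0<i'-i<L$, every term of both sums is zero.

Let $\Lambda_J=\sum_{j\le J}\sqrt{\Delta_j}$. Then $\Lambda_J\le Cm\sqrt{\Delta_J}$ and $\Lambda_{J-M}=e^{-m/2}\Lambda_J$. In any non-zero term of either sum, the two indices differ by at least $M$. Since $\mu_l\le|B_l\cap(0,\tau]|^{1/2}$, we have

$$\sum_{l\ge i}\mu_l\le\Lambda_J,\qquad \sum_{l\ge i+M}\mu_l\le\Lambda_{J-M}.$$

Only $\mu_i$ can vary with $\tau$, and $|\dot\mu_i|\le\Delta_J^{-1/2}$. Together with (3.4), these estimates bound the three quantities by $2\Lambda_J\Lambda_{J-M}\le Cm^2e^{-m/2}\Delta_J$, and their derivatives by $Cm^2e^{-m/2}$. This suffices, because $m$ is large. □

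**The random vector.** Put

$$\sigma(\tau)^2=\tau+r(\tau,\tau)-\Delta_J-d_2(\tau,\tau).$$

Since $\tau/(2m)\le\Delta_J\le\tau(e^{1/m}-1)$, Lemma 3.1 gives

$$e^{-3/m}\tau\le\sigma(\tau)^2\le\tau,\qquad |\dot\sigma(\tau)|\le2/\sqrt\tau. \tag{3.5}$$

Take $\xi$ and $Z$ from Section 2, independent of each other and of the label. The observation with label $\tau$ is

$$X=\hat u(\tau)\ \oplus\ \hat v(\tau)\ \oplus\ \sqrt{\Delta_J}\,(\hat f_J\otimes\xi)\ \oplus\ \sigma(\tau)Z. \tag{3.6}$$

Its dimension is $2M+LM+3LM+12LM\le CA^6\alpha^2$.

For two independent observations with labels $\tau'\le\tau$, expanding the square and using (3.3) gives

$$S=S_0-\sigma(\tau)\sigma(\tau')N, \tag{3.7}$$

$$S_0=\tau+r(\tau,\tau')-d_1(\tau,\tau')-d_2(\tau,\tau')-\sqrt{\Delta_J\Delta_{J'}}\,\langle\hat f_J,\hat f_{J'}\rangle\,\zeta. \tag{3.8}$$

The term $r$ occurs only when $J=J'$, and it is then smaller than the last term because $\zeta\ge1/2$. Hence

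$$e^{-3/m}\tau\le S_0\le\tau. \tag{3.9}$$

Moreover, $S=\tau$ exactly outside the exceptional event

$$\mathcal B=\{N>0\}\cup\{i'=i\}\cup\{i'\ge i+L\}.$$

Finally, suppose $b_0=1$. Then $v(1)=0$, and $d_1(1,\tau)=0$ by the case of equality in Lemma 2.2. The squared distance from $X$ to $\hat u(1)\oplus0\oplus0\oplus0$ is therefore

$$\|x(1)-x(\tau)\|^2+\tau+r(\tau,\tau)=1.$$

This proves the assertion about the sphere, whatever the law of the label.

# 4 Distributional Properties of the Construction

Put $W=\sqrt Q$ and $w=W'=q/(2W)$. Let $\tau$ and $\tau'$ now be the larger and the smaller of two independent labels. By the *subdensity* of a variable $Y$ on $\mathcal B$ we mean the density of the measure $P(\{Y\in\cdot\}\cap\mathcal B)$.

**Lemma 4.1** *If the labels have density $w$, then both $\tau$ and $S$ have subdensities on $\mathcal B$ bounded by $CA\epsilon\,q$.*

**Proof:** The joint density of $(\tau,\tau')$ is $q(\tau)w(\tau')/W(\tau)$ on $\tau'<\tau$. By (3.2),

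$$\int_{B_i}w+\sum_{l\ge i+L}\int_{B_l}w\le\big(e^\epsilon-1+e^{-(L-1)\epsilon/2}\big)W(b_i)\le C\epsilon\,W(b_i). \tag{4.1}$$

Since also $P(N>0)\le\epsilon$, we get $P(\mathcal B\mid\tau)\le C\epsilon$. This proves the claim for $\tau$. For $S$, split $\mathcal B$ into four events:

- (i) $N=0$ and $J'=J$;
- (ii) $N>0$ and $\tau'>\tau/25$;
- (iii) $N=0$, $J'<J$, and either $i'=i$ or $i'\ge i+L$;
- (iv) $N>0$ and $\tau'\le\tau/25$.

*Events (i) and (ii).* Here the density comes from $\zeta$ or from $N$.

Given $\tau$, event (i) has probability at most $C\epsilon$. On this event, given both labels, $S$ is a constant minus $\Delta_J\zeta$. Its density is thus at most $Cm/\tau$, and it is supported in $[e^{-3/m}\tau,\tau]$.

On event (ii), condition on the labels and on $\zeta$, and write $S=S_0(1-\kappa N)$ with $\kappa=\sigma(\tau)\sigma(\tau')/S_0$. By (3.5) and (3.9), $\kappa\ge1/10$. Also $\kappa\le1$, because $2S_0-\sigma(\tau)^2-\sigma(\tau')^2$ is the squared distance contributed by the first three components of (3.6). By (2.2), the subdensity of $S$ at $t\le S_0$ is at most $Cm(LS_0)^{-1}(t/S_0)^m$.

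In view of (3.9), the subdensity of $S$ given $\tau$ on these two events is at most $C\epsilon\,m\,t^m\tau^{-m-1}\mathbf 1(t\le\tau)$. By (3.1), their total contribution at $t$ is at most

$$C\epsilon\int_t^\infty m\,t^m\tau^{-m-1}q(\tau)\,d\tau\le\frac{CA\epsilon\,m}{m-a+1}\,q(t)\le CA\epsilon\,q(t).$$

*Events (iii) and (iv).* Here the density comes from $\tau$. Fix $\tau'$, $\zeta$, $N$ and the cell $I_J$. The permitted values of $\tau$ form a subinterval of $I_J$. On it, $r(\tau,\tau')=0$ and the last term of (3.8) is constant. Lemma 3.1 and (3.5) give

$$\dot S\ge1-\tfrac1{10}-\tfrac25=\tfrac12.$$

Furthermore, $\tau\ge S\ge S_0(1-N/2)\ge\tau e^{-N-3/m}$. So the equation $S=t$ has at most one solution $\tau$ in each cell, and every solution lies in $[t,te^{N+3/m}]$. This interval meets at most $mN+5$ cells. On it, $q(\tau)\le CAe^{mN/2}q(t)$, by (3.1) and $m\ge2a$.

Now change variables from $\tau$ to $S$ in each cell, bound $W(\tau)$ below by $W(\inf I_J)$, and integrate $w(\tau')$ over the permitted values of $\tau'$. On (iii) this integral is at most $C\epsilon W(\inf I_J)$, by (4.1). On (iv) it is at most $W(\inf I_J)$. The total contribution at $t$ is therefore at most

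$$CAq(t)\Big\{\epsilon+E\big[(mN+5)e^{mN/2};\,N>0\big]\Big\}.$$

By (2.2) and $(1-x)^m\le e^{-mx}$, the expectation is at most $C/L\le C\epsilon$. □

**Proof of Theorem 3.1:** Since $A\epsilon=c$, we can fix $c$ so that the bound in Lemma 4.1 is at most $\eta q$, with $\eta=10^{-3}$. Let $\mathcal K$ be the set of probability densities $\gamma$ with $|\gamma-q|\le q/2$. It is complete under the metric

$$\delta(\gamma_1,\gamma_2)=\operatorname*{ess\,sup}_{(0,b_0)}|\gamma_1-\gamma_2|/q,$$

and its diameter is at most $1$.

For $\gamma\in\mathcal K$ with distribution function $\Gamma$, give the labels the distribution function $\sqrt\Gamma$, leaving the map (3.6) unchanged. Then $\tau$ has density $\gamma$. The likelihood ratio of one label with respect to $w$ is

$$\rho_\gamma=(\gamma/q)(Q/\Gamma)^{1/2}\le3.$$

Since $S=\tau$ outside $\mathcal B$, the density of $S$ is $\gamma+\mathcal E\gamma$, where $\mathcal E\gamma$ is the subdensity of $S$ on $\mathcal B$ minus that of $\tau$. We have $\int\mathcal E\gamma=0$, and Lemma 4.1 gives $|\mathcal E\gamma|\le9\eta q$. So $\gamma\mapsto q-\mathcal E\gamma$ maps $\mathcal K$ into itself.

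Let $\delta=\delta(\gamma_1,\gamma_2)$. Each of $\gamma_1,\gamma_2$ is at most $1+2\delta$ times the other, and the same holds for $\Gamma_1,\Gamma_2$. The two likelihood ratios $\rho_\gamma(\tau)\rho_\gamma(\tau')$ therefore differ by at most $9\{(1+2\delta)^3-1\}\le234\delta$. By Lemma 4.1,

$$|\mathcal E\gamma_1-\mathcal E\gamma_2|\le468\,\eta\,\delta\,q\le\tfrac12\delta q.$$

The map is thus a contraction. At its fixed point, $S$ has density $\gamma+\mathcal E\gamma=q$. □

**Theorem 4.1** *For every $\alpha\ge1$,*

$$\frac{\alpha(\alpha+4)}4\le\max_{G\in\mathcal U_\alpha}k(G)\le C\alpha^2. \tag{4.2}$$

*In particular, let $V$ be any positive random variable, and let $U$ be independent of $V$ and uniform on $(0,1)$. Then $VU^{1/\alpha}$ is distributed as an interpoint distance in dimension at most $C\alpha^2$.*

**Proof:** The upper bound is Theorem 3.1 with $A=1$. The variable $VU^{1/\alpha}$ has density $\alpha t^{\alpha-1}E[V^{-\alpha};V>t]$, so its law belongs to $\mathcal U_\alpha$. For $D=U^{1/\alpha}$ we have $ED^2=\alpha/(\alpha+2)$ and $ED^4=\alpha/(\alpha+4)$, and (2.1) gives the lower bound. □

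# 5 Characterization by the Behaviour at Zero

For densities with bounded support, nothing need be assumed away from zero. They may be unbounded there, or vanish on an arbitrary set.

**Theorem 5.1** *Let $g$ be a probability density with bounded support. Suppose that $g(t_0)>0$ for some $t_0>0$, and that the inequality in (1.3) holds for $0<t\le s\le t_0$. Then $g$ is Euclidean.*

**Proof:** Pass to $q$ as before, with the scale chosen so that $t_0^2/2=1$. Then

$$q(t)\ge q(1)t^{a-1}/A,\qquad 0<t\le1. \tag{5.1}$$

Choose $R>1$ with $Q(R)=1$. Divide $(1,R]$ into consecutive intervals $E_1,\dots,E_h$ of length at most $1/2$. Put $\omega_l=\int_{E_l}q$ and $\omega=\max_l\omega_l$. By refining the partition, we can make $\omega$ as small as we wish.

The distribution $F$ will be a mixture of a *core* and $h$ *clusters*. The core, chosen at the end, lies on the unit sphere about the origin in a subspace orthogonal to everything else.

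Let $x(\tau)$ now be the projection of $\mathbf 1_{(1,\tau]}$ onto the span of the $\mathbf 1_{E_l}$, and put $r(\tau)=\tau-1-\|x(\tau)\|^2$. A point of cluster $l$ has a label $\tau$ with density $q\mathbf 1_{E_l}/\omega_l$, and it is located at

$$x(\tau)+\{\tau+r(\tau)-\tfrac18\}^{1/2}z_l+8^{-1/2}\theta_l.$$

Here $z_l$ is a unit vector, and $\theta_l$ is independent of $\tau$ and uniform on the unit sphere of a copy of $\mathbf R^{2a+1}$. These vectors and subspaces are orthogonal to each other and to the range of $x$. Clusters with $\omega_l=0$ will receive no mass.

As in (3.3), two points of different clusters have $S$ equal to the larger label. A cluster point and a core point have $S$ equal to the label of the cluster point.

For two points of the same cluster,

$$S=y+(1-\langle\theta_l,\theta_l'\rangle)/8,$$

where $y$ depends only on the labels. We have $0\le y\le|E_l|\le1/2$, because $\tau+r(\tau)$ stays in $E_l$. The inner product has density proportional to $(1-z^2)^{a-1}$. By (5.1), $S$ then has a density

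$$\psi_l\le C_1\,q\,\mathbf 1_{(0,1]}, \tag{5.2}$$

where $C_1$ does not depend on the partition.

Give cluster $l$ the mass $p_l=P_l-P_{l-1}$ and the core the mass $P_0$, where

$$P_h=1,\qquad P_{l-1}=\tfrac12\big\{P_l+(P_l^2-2\omega_l)^{1/2}\big\}.$$

This recursion gives $2p_lP_{l-1}=\omega_l$, $p_l\le\omega_l/P_l$ and $P_l^2-P_{l-1}^2=\omega_l+p_l^2$. If $\omega\le Q(1)^2/4$, downward induction shows that it is well defined, that $P_l^2\ge Q(1)/2$ for all $l$, and that

$$\sum_lp_l^2\le2\omega/Q(1),\qquad P_0^2=Q(1)-\sum_lp_l^2.$$

Take $\omega$ so small that $C_1\sum_lp_l^2\le1/2$. By (5.2),

$$q_0=P_0^{-2}\Big(q\mathbf 1_{(0,1]}-\sum_lp_l^2\psi_l\Big)$$

is a probability density with support $[0,1]$, and it satisfies (3.1) with $2A$ in place of $A$. Theorem 3.1 provides a core on the unit sphere for which $S$ has density $q_0$. For the whole mixture, the density of $S$ is

$$P_0^2q_0+\sum_lp_l^2\psi_l+\sum_{l:\,\omega_l>0}\frac{2p_lP_{l-1}}{\omega_l}\,q\mathbf 1_{E_l}=q.\qquad\square$$

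**Theorem 5.2** *Let $g$ be a probability density on $(0,\infty)$ that is monotone on some interval $(0,t_1)$. Assume that either*

*(a) $g$ has bounded support, or*

*(b) $g$ is eventually non-increasing, and $\log g$ is bounded on compact subsets of $(0,\infty)$.*

*Then $g$ is Euclidean if and only if $G$ satisfies the doubling condition (1.2).*

**Proof:** Necessity is part of Theorem 2.1. Assume (1.2) with $K\ge2$, and put $d=\log_2K$. Then $G>0$ on $(0,\infty)$, and

$$G(s)\le K(s/t)^dG(t),\qquad 0<t\le s. \tag{5.3}$$

If $g$ is non-increasing near zero, it is positive and satisfies (1.3) on some interval $(0,t_0]$. If $g$ is non-decreasing on $(0,t_1)$, then for $t\le s\le t_0=t_1/3$,

$$sg(s)\le G(2s)\le K^2(s/t)^dG(t)\le K^2(s/t)^d\,tg(t),$$

and the same conclusion follows.

In case (a), apply Theorem 5.1. In case (b), the ratio $g(s)/g(t)$ is bounded for $t_0\le t\le s$. So (1.3) holds on the whole half-line with a larger $A$, and Theorem 3.1 applies. □

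Without any regularity, (1.2) characterizes the laws that Euclidean laws can match in relative terms at all scales at once.

**Theorem 5.3** *A distribution function $G$ with $G(0)=0$ satisfies (1.2) if and only if, for every $\epsilon>0$, there is a Euclidean $G_\epsilon$ with*

$$G(t)\le G_\epsilon(t)\le(1+\epsilon)\,G\big((1+\epsilon)t\big)\quad\text{for all }t>0.$$

**Proof:** Assume (1.2). Let $V$ have law $G$, and let $G_\epsilon$ be the law of $VU^{1/\alpha}$, which is Euclidean by Theorem 4.1. Then $G_\epsilon(t)=EG(tU^{-1/\alpha})\ge G(t)$. By (5.3),

$$G_\epsilon(t)\le G\big((1+\epsilon)t\big)+KG(t)\,E\big[U^{-d/\alpha};\,U<(1+\epsilon)^{-\alpha}\big].$$

The last expectation tends to zero as $\alpha\to\infty$.

Conversely, take $\epsilon=1$ and let $K_1$ be a doubling constant of $G_1$. Then $G(2t)\le G_1(2t)\le K_1^2G_1(t/2)\le2K_1^2G(t)$. □

**Remark 5.1** The assumption near zero cannot be omitted from Theorem 5.2. Put $r_j=2^{-j^2}$, and let $g$ place mass $2^{-j}$ on $[r_j,2r_j]$ for $j\ge1$. Then (1.2) holds with $K=2$.

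Suppose that $F$ on $\mathbf R^k$ realizes $g$. Every distance between points of the support of $F$ lies in the support of $g$. Hence $\|x-y\|\le2r_j$ is an equivalence relation on the support of $F$. Each class splits into at most $5^k$ classes of the next relation, since these are $r_j$-separated. The set of distances therefore has Lebesgue measure at most $5^{2kj}\cdot8r_{j+1}$, which tends to zero. This contradicts the existence of a density.

**Remark 5.2** The assumption on the tail cannot be omitted either. Let $g=1/2$ on $(0,1)$, and spread the remaining mass over all the intervals $[4^j,4^j+1/j]$, $j\ge1$. Again (1.2) holds.

The support of a realizing $F$ would contain points $x_n$ with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to u$. For $x,y$ in the support, the distances $\|x_n-x\|$ and $\|x_n-y\|$ eventually lie in the same interval. Their difference thus tends both to $0$ and to $\langle u,y-x\rangle$. So $\langle u,\cdot\rangle$ is constant on the support, although $\langle u,x_n\rangle\to\infty$.

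# 6 Examples

## 6.1 Parametric Models for Distances

The exponential, half-normal, Lomax and uniform $(0,b)$ densities, and all their mixtures, are non-increasing. They are therefore all attained in one fixed dimension. Gamma, Weibull and log-logistic laws with shape $\alpha\ge1$ belong to $\mathcal U_\alpha$. Every beta law is Euclidean by Theorem 5.2. The question of Example 1.3 has a positive answer in dimension at most $Cd^2$.

The log-normal, inverse Gaussian and Fréchet laws satisfy $G(t)=o(t^d)$ at zero for every $d$. They violate (5.3), so they are not Euclidean in any dimension. Theorem 5.2 shows that their behaviour at zero is the only obstacle. Each becomes Euclidean if its density is replaced by its average on an arbitrarily short interval $(0,t_1)$.

## 6.2 Correlation Dimension

For every real $\alpha\ge1$ there is a distribution whose correlation integral is exactly $G(t)=\min(t^\alpha,1)$, with no edge effect. By the proof of Theorem 4.1, the least ambient dimension lies between $\alpha(\alpha+4)/4$ and $C\alpha^2$. It is thus of the order of the square of the correlation dimension.

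The Weibull law with shape $\alpha\ge1$ also has $k(G)$ of order $\alpha^2$. Its lower bound follows from (2.1), because

$$\frac{ED^4}{(ED^2)^2}=\frac{\Gamma(1+4/\alpha)}{\Gamma(1+2/\alpha)^2}=1+O(\alpha^{-2}).$$

## 6.3 The Rate of Estimation

The root-$n$ theorem of Chaubey and Sen (2013, Theorem 5.2) assumes that the kernel has a bounded conditional density given one observation. Local Hölder smoothness of $g$ cannot replace that assumption.

To see this, let $g$ be as in Theorem 5.1, and suppose that it is positive and $s$-Hölder near some $t^*>0$. Carry out that construction with $t_0<t^*$, and with $t^*$ corresponding to an interior point of some $E_l$. Let $\phi$ be supported close to $t^*$, with $\int\phi=0$ and $|\phi|\le g$. Draw the labels of cluster $l$ according to $g+\phi$, and change nothing else. The resulting distribution $F_\phi$ has distance density $g+\phi$ near $t^*$, and

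$$\chi^2(F_\phi,F_0)\le\frac{p_l}{\omega_l}\int\frac{\phi^2}g.$$

Take $\phi(t)=b^s\phi_0((t-t^*)/b)$ with $b=n^{-1/(2s+1)}$. Here $\phi_0$ is smooth and compactly supported, with $\int\phi_0=0$ and $\phi_0(0)\ne0$. Then $n\chi^2(F_\phi,F_0)$ is bounded.

By the two-point method [Tsybakov (2009), Theorem 2.2], no estimator of the density at $t^*$ has error $o_p(n^{-s/(2s+1)})$ under both distributions. This is the usual rate for $n$ independent distances, although $\binom n2$ distances are available.

# 7 Summary and Concluding Remarks

We have shown that every $\alpha$-unimodal density on $(0,\infty)$, with $\alpha\ge1$, is exactly an interpoint distance density in dimension at most $C\alpha^2$, and that this order cannot be improved for the class. Under the regularity conditions of Theorem 5.2, the doubling inequality is the only restriction that finite dimension imposes. Among such densities, whether a model for distances is possible at all is decided at the boundary point zero.

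Three limitations remain. Our constants are large, and we do not describe the attainable densities in a given small dimension such as the plane. The distributions $F$ are singular, and we do not know which densities can be attained by an absolutely continuous $F$. Finally, Remarks 5.1 and 5.2 show that an exact criterion for arbitrary densities must involve more than doubling.
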